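# Integrability decides the complexity of loss-dependent weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Many training methods compute weights from the current losses and then step along the weighted sum of the loss gradients. The hypergraph model OMA-HGNN does this with two attention losses per node and a meta-learned weight network. We determine exactly which smooth weighting rules allow a stationary point to be found efficiently.

First, if the rule is a positive multiple of a gradient, plain descent needs $O(\varepsilon^{-2})$ steps in every dimension. For **every** other rule, the randomized query complexity in dimension $d$ is $\varepsilon^{-\Theta(d)}$, as for grid search, and the problem is PPAD-hard at constant accuracy. Second, a compact family of per-sample weight networks is tractable exactly when it contains a gradient rule. Third, for convex losses the tractable per-sample rules are exactly the gradient rules and the monotone rules, unless PPAD is easy. Finally, a joint stationary point of training and lookahead meta-learning is hard to find even with one learned weight. For OMA-HGNN with normalized weights, the tractable networks are precisely those that see only the difference of the two losses.

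## 1. Introduction

Reweighting by loss values is a standard response to label noise, class imbalance and competing objectives. Meta-Weight-Net (Shu et al., 2019) learns a function $V$ and gives a sample with loss $L$ the weight $V(L)$. The weight is held fixed during differentiation. This causes no difficulty, because $V(L)\nabla L$ is the gradient of a transformed loss.

Yang et al. (2025) extend this design to hypergraph neural networks. In their model, OMA-HGNN, each node has a loss $L^1$ from structural attention and a loss $L^2$ from feature attention. A network with one head per overlap level maps the pair of losses to a pair of weights. The node then contributes
$$\alpha(L^1,L^2)\nabla L^1+\beta(L^1,L^2)\nabla L^2$$
to the update. They state the same convergence rate as in the one-loss case.

On one hand, this update need not be a gradient, so the usual descent argument is unavailable. On the other hand, it is far from an arbitrary vector field. It is a nonnegative combination of a few gradients, with coefficients given by one known function of the losses. A better analysis or a better optimizer might therefore handle such rules, or at least the mild ones.

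We settle this question for every smooth rule. Our contributions are the following.

- We prove a dichotomy (Theorem 1). Either the rule descends a single scalar function of the losses, or every algorithm needs $\varepsilon^{-\Omega(d)}$ queries. The criterion is the Frobenius condition, which involves only the rule and its first derivatives.
- We classify learnable multi-task weight networks (Theorem 2), and per-sample rules on convex losses (Theorem 3). For a fixed network and nonconvex losses, hardness begins at two samples.
- We show that adding the meta-stationarity condition makes the problem hard even when the weights are constants selected by one scalar (Theorem 4).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the theorems, Section 5 applies them, and Section 6 concludes. The proofs are in the appendices.

## 2. Related works

### 2.1. Learned weights and non-gradient updates

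Ren et al. (2018) and Shu et al. (2019) learn weights by differentiating through one training step. Das et al. (2026) show that a one-step lookahead can select the wrong mixture, and they analyze longer horizons for strongly convex losses. Du et al. (2018) observe that adaptive weighting can give a non-conservative field. Shen et al. (2026) study when a stop-gradient update is conservative. Letcher (2021) rules out global convergence for a broad class of algorithms in games.

These works do not classify weighting rules by complexity. Non-conservativeness is also not the right criterion: Theorem 1 shows that many non-conservative updates are easy.

### 2.2. Hardness of stationary points

Exponential query bounds for Brouwer fixed points go back to Hirsch et al. (1989). Rubinstein (2016) obtained them in the Euclidean norm at constant accuracy; see also Babichenko and Rubinstein (2016). Bernasconi et al. (2026) prove a $2^{d^{\Omega(1)}}$ bound for min-max optimization at inverse-polynomial accuracy. Anagnostides et al. (2026) prove hardness of performative stability by encoding a hard map in the distribution shift. Chen et al. (2024) and Bolte et al. (2024) give hardness results for exact bilevel problems.

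In our lower bounds the feedback rule is prescribed and cannot encode anything. The reduction must work for each non-integrable rule, using only a constant number of scalar losses. Our construction builds on the tubes of Hirsch et al. and the coded two-block paths of Rubinstein. We combine them with the corrugation idea of Nash (1954).

### 2.3. Integrability

The question of whether a field of trade-offs comes from a utility function is classical (Samuelson, 1950; Debreu, 1972). Lemmas 1 and 2 below are versions of the theorems of Frobenius and Darboux (see Geiges, 2008). We prove the forms we need. Our contribution is that this geometric distinction is also the exact computational one.

## 3. Preliminaries

### 3.1. Weighting rules

A *rule* on $k$ losses is a smooth map $v:[0,\infty)^k\to[0,\infty)^k$ whose total weight $\bar v=\sum_jv_j$ is at least some $\kappa>0$. Smooth means $C^\infty$, up to the boundary. Put $\omega=\sum_jv_j\,d\ell_j$ and $\mathbf 1=(1,\dots,1)$. The rule is

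- *closed* if $d\omega=0$, that is, $\partial_iv_j=\partial_jv_i$;
- *integrable* if $\omega\wedge d\omega=0$, that is, for all $i,j,l$,
$$v_i(\partial_jv_l-\partial_lv_j)+v_j(\partial_lv_i-\partial_iv_l)+v_l(\partial_iv_j-\partial_jv_i)=0;$$
- *monotone* if $\langle v(\ell)-v(\ell'),\ell-\ell'\rangle\ge0$ for all $\ell,\ell'$.

Since $\omega(\mathbf 1)=\bar v>0$, integrability is equivalent to $d\omega$ vanishing on all pairs of vectors in $\ker\omega$.

### 3.2. Stationary points

Norms are Euclidean or operator norms. A loss $L_j:\mathbb R^d\to[0,\infty)$ is *$\Delta$-admissible* if

- $L_j(0)\le\Delta$;
- $L_j$ and $\nabla L_j$ are $\Delta$-Lipschitz;
- $\langle\nabla L_j(w),w\rangle\ge0$ whenever $|w|\ge1$.

The training field is
$$F(w)=\sum_{j=1}^kv_j(L(w))\,\nabla L_j(w).\tag{1}$$
A point $w\in\mathbb R^d$ is *$\varepsilon$-stationary* if $|F(w)|\le\varepsilon$. By the third condition and Brouwer's theorem, $F$ has a zero in the unit ball.

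A query returns all losses and gradients at one point. Algorithms know the rule, may be randomized, and must succeed with probability $2/3$. Our query lower bounds also hold if a query returns derivatives of all orders. In PPAD statements, the losses are given by programs that compute values and gradients in time polynomial in the input size and the number of bits requested.

### 3.3. End-of-Line

An End-of-Line instance is a loopless directed graph on $N$ vertices, with in-degrees and out-degrees at most one. Vertex $0$ has a successor and no predecessor. A *solution* is any other vertex of total degree one. When the graph is given by circuits, this problem is PPAD-complete (Papadimitriou, 1994).

If a query reveals the neighbors of a vertex, then $\Omega(N)$ randomized queries are needed. To see this, take a uniformly random Hamiltonian path starting at $0$. After $t$ unsuccessful queries, the revealed edges form at least $N-2t$ subpaths, counting single vertices. Those not containing $0$ occur in uniformly random order. The next guess therefore succeeds with probability at most $1/(N-2t-1)$.

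## 4. The main results

### 4.1. Classification of weighting rules

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following holds for every rule $v$.*

*(a) If $v$ is integrable, then $v$ is a positive function times the gradient of a function $U\ge0$. On $\Delta$-admissible losses, the iteration $w_{t+1}=w_t-\eta F(w_t)$ from $w_0=0$ satisfies*
$$\min_{t<T}|F(w_t)|^2\le C/T,$$
*where $\eta$ and $C$ depend only on $v$ and $\Delta$.*

*(b) If $v$ is not integrable, there are $\Delta,\varepsilon_0,C>0$ with the following property. For all $d\ge4$ and $\varepsilon\le\varepsilon_0$, the query complexity of finding an $\varepsilon$-stationary point for $\Delta$-admissible losses lies between*
$$\varepsilon^{-c_0d}\quad\text{and}\quad(C/\varepsilon)^d.$$
*With $d$ part of the input, the problem is PPAD-hard for $\varepsilon=\varepsilon_0$.*

(Proof: see Appendix D.)

The lower bounds use smoothness of $v$ only near one point where $\omega\wedge d\omega\ne0$. They therefore also cover ReLU networks that have a non-integrable smooth piece.

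### 4.2. Multi-task weight networks

Suppose now that there are $n$ samples. Sample $i$ has a loss vector $L_i\in[0,\infty)^k$ and a task label $c(i)\in\{1,\dots,K\}$, such as its overlap level. A weight network has heads $v^c(\ell;\Theta)$, and its training field is
$$F(w;\Theta)=\frac1n\sum_{i=1}^n\sum_{j=1}^kv^{c(i)}_j(L_i(w);\Theta)\,\nabla L_{ij}(w).\tag{2}$$
Let $\Theta$ range over a compact set $\mathcal T$. Assume that the heads are jointly continuous in $(\ell,\Theta)$ and are rules with a common $\kappa$. We let the algorithm choose $\Theta$ freely, so a lower bound applies to every meta-learning procedure.

**Theorem 2.** *Consider the problem of finding $(w,\Theta)\in\mathbb R^d\times\mathcal T$ with $|F(w;\Theta)|\le\varepsilon$.*

*(a) If all heads are closed for some $\Theta\in\mathcal T$, then $O(\varepsilon^{-2})$ queries suffice, independently of $n$ and $d$.*

*(b) Otherwise there are constants $n,\Delta,\varepsilon$ for which the problem needs $2^{\Omega(d)}$ queries and is PPAD-hard. If $\mathcal T$ is a single point, all conclusions of Theorem 1(b) hold with $n=2$.*

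(Proof: see Appendix E.)

Every rule on two losses is integrable. For $k=2$, the number of samples in the last statement is therefore optimal.

### 4.3. Convex losses

**Theorem 3.** *Fix polynomial-time computable heads $v^1,\dots,v^K$. Consider (2) for convex admissible losses, with $n$ and $d$ part of the input.*

*(a) If all heads are closed, or all heads are monotone, then $O(\varepsilon^{-2})$ first-order steps suffice, independently of $n$ and $d$.*

*(b) Otherwise, for some constant $\Delta$, finding an $\varepsilon$-stationary point is PPAD-hard with $n=O(d^2)$ and $\varepsilon=1/\mathrm{poly}(d)$.*

(Proof: see Appendix F.)

In particular, two heads that are each tractable can be intractable together.

### 4.4. Joint training and meta stationarity

The simplest learned rule is a constant mixture $L_\alpha=\alpha L^1+(1-\alpha)L^2$ with $\alpha\in[0,1]$. Let $M$ be a validation loss. Starting from $z_0=z$, take $H$ steps $z_{t+1}=z_t-\lambda\nabla L_\alpha(z_t)$, and put
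$$D(z,\alpha)=\frac1{\lambda H}\,\partial_\alpha M(z_H).$$
We divide by $\lambda H$ because the raw meta-gradient tends to zero everywhere as $\lambda\to0$. Call $(z,\alpha)$ an *$\varepsilon$-equilibrium* if
$$|\nabla L_\alpha(z)|\le\varepsilon,\qquad\big|\alpha-\Pi_{[0,1]}(\alpha-D(z,\alpha))\big|\le\varepsilon,$$
where $\Pi$ denotes projection.

**Theorem 4.** *There are absolute constants $c_1,\varepsilon_1>0$ such that, for $\lambda H\le1$, $d\ge5$ and $\varepsilon\le\varepsilon_1$, finding an $\varepsilon$-equilibrium needs $\varepsilon^{-c_1d}$ queries. The problem is PPAD-hard for $\varepsilon=\varepsilon_1$. The hard losses are smooth and nonnegative, their gradients and Hessians are bounded by an absolute constant, and they have an exact equilibrium with $|z|\le2$.*

(Proof: see Appendix G.)

## 5. Applications

### 5.1. OMA-HGNN

The analysis of Yang et al. (2025) uses heads of the form $(\alpha,1-\alpha)$.

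**Corollary 1.** *Fix such a network. If every head depends only on $L^1-L^2$, then $O(\varepsilon^{-2})$ steps suffice. Otherwise the query complexity is $\varepsilon^{-\Theta(d)}$ already for two samples. In that case, for polynomial-time computable heads, the many-sample problem is PPAD-hard even for convex losses.*

*Proof.* A head is closed exactly when $\partial_1\alpha+\partial_2\alpha=0$, that is, when $\alpha$ is a function of $\ell_1-\ell_2$. Monotonicity requires $(z_1-z_2)(z_1\partial_1\alpha+z_2\partial_2\alpha)\ge0$ for all $z$, which forces the same identity. Now apply Theorems 2 and 3. ∎

Theorem 2 of Yang et al. bounds the squared training gradient by $O(C/\sqrt T)$. The gradient used in its proof is $nF(w;\Theta)$, and the proof relies on summability of a series of gradient norms, which is not among the hypotheses.

Their step sizes are $\lambda_i=a_i/\sqrt T$ for constants $a_1,a_2$. Each update of $\Theta$ has size $O(\lambda_1\lambda_2)$, so $\Theta$ travels a total distance $O(a_1a_2)$. Suppose that a smooth network starts with a non-closed head and that $a_1a_2$ is small. Then $\Theta$ stays in a ball to which Theorem 2(b) applies, so $C$ must be exponential in $d$.

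They do not assume our third admissibility condition, and without it no such bound holds. For $d=1$ and small $\delta$, take
$$f=\tfrac12\delta^2(1-\sin2w),\qquad p=2\delta\cos w,\qquad q=\delta\sin w.$$
Then $f'+pq'=\delta^2$. Lemma 2, applied to the two-sample rule of Appendix E, turns these functions into smooth periodic losses. Their training field is bounded away from zero for all $w$ and all nearby $\Theta$.

### 5.2. Normalized weights

Let $V>0$ be smooth, let $k\ge3$, and mix batch-normalized weights with uniform ones:
$$v_j=(1-s)\frac{V(\ell_j)}{S}+\frac sk,\qquad S=\sum_iV(\ell_i).$$
A direct calculation gives
$$\omega\wedge d\omega=-\frac{s(1-s)}{kS^2}\Big(\sum_jd\ell_j\Big)\wedge\Big(\sum_jV'(\ell_j)d\ell_j\Big)\wedge\Big(\sum_jV(\ell_j)d\ell_j\Big).$$
For $s=0$ the rule is always tractable, although its field is usually not a gradient. For $0<s<1$ it is tractable exactly when $1,V,V'$ are linearly dependent. This means that $V$ is affine or has the form $a+be^{c\ell}$. Thus weights proportional to $1+\ell_j^2$ are easy, while every nontrivial mixture of them with uniform weights is PPAD-hard.

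## 6. Conclusion

A smooth loss-dependent weighting rule is tractable exactly when it descends one scalar function of the losses. For per-sample networks, this suggests learning a nondecreasing potential and using its partial derivatives as weights. With two normalized weights, the network should receive only the loss difference. This makes training stationarity tractable, though joint meta stationarity remains hard.

Our lower bounds are worst-case results under standard analytic assumptions. They do not assert that a particular hypergraph architecture or benchmark produces the hard losses.

## Appendix A. Proposition 1

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Let $R\ge6$, $0<\delta\le1$ and $d\ge2m+2$. Label the vertices of an End-of-Line instance by points $E_u\in\mathbb R^m$ with $E_0=0$, $|E_u|\le R$, and pairwise distances at least $4$. Then there are smooth $f,p,q:\mathbb R^d\to\mathbb R$ such that:*

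1. *$0\le f\le\delta$ on the unit ball. Everywhere, $|p|,|q|\le\delta$, and the gradients and Hessians of $f,p,q$ have norm at most $\delta$.*
2. *For $|w|\ge4/5$, we have $p=q=0$, and $\nabla f$ is a positive multiple of $w$.*
3. *If $|\nabla f+p\nabla q|\le\delta^2R^{-C_0}$ at $w$, then $|w|<1$ and a solution can be read off from $w$.*
4. *One End-of-Line query determines $f,p,q$ near any given point.*

*Proof.* Let $h$ be the smooth step that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and equals $e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ in between. It satisfies $0\le h'\le2$.

**Step 1: embedding the graph.** Write
$$x=(r\cos\phi,\ r\sin\phi,\ \xi),\qquad\phi\in(-\pi,\pi],\quad\xi\in\mathbb R^{d-2},$$
and let $x_*=(2,0,0)$. Let $u^+$ and $u^-$ be the successor and predecessor of $u$, with a missing neighbor replaced by $u$ itself. Padding with zeros if necessary, define
$$\Gamma_u(\phi)=\big(E_u+h(\phi-1)(E_{u^+}-E_u),\ \ E_u+h(-\phi-1)(E_{u^-}-E_u)\big).$$
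Put $\varrho=|(r-2,\ \xi-\Gamma_u(\phi))|$, and let $T_u=\{\varrho\le1\}$ be the tube of $u$.

The first block of $\Gamma_u$ equals $E_u$ for $\phi\le1$, and the second equals $E_u$ for $\phi\ge-1$. So the tubes are disjoint, and a point of $T_u$ determines $u$. For an edge $u\to u'$, both $\Gamma_u$ on $[2,\pi]$ and $\Gamma_{u'}$ on $(-\pi,-2]$ equal $(E_{u'},E_u)$. Thus $T_u$ continues smoothly into $T_{u'}$ across $\phi=\pi$.

All tubes lie within distance $6+\sqrt2R<3R$ of $x_*$. We also have
$$|x-x_*|<\tfrac1{10}\ \Longrightarrow\ x\in T_0,\quad|\phi|<\tfrac1{10},\quad\varrho<\tfrac1{10}.\tag{3}$$

**Step 2: an auxiliary field.** On $T_u$, define a cutoff $\theta(\phi)$ as follows:

- $\theta=1$ if $u$ has a predecessor and a successor;
- $\theta=h(10\phi+2)$ if $u$ has only a successor;
- $\theta=1-h(\phi)$ if $u$ has only a predecessor;
- $\theta=0$ if $u$ is isolated.

Define two radial profiles,
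$$\sigma(\varrho)=-1+2h(4\varrho-1)-h(4\varrho-3),\qquad\psi(\varrho)=C'\big(h((8\varrho-1)/5)-1\big).$$
Choose the integer $C'$ so that $\psi'\ge1$ on $[1/4,1/2]$. Then $\psi\le0$, $\psi'\ge0$, and $\psi=0$ for $\varrho\ge3/4$. The function $\sigma$ equals $-1$ on $[0,1/4]$ and $1$ on $[1/2,3/4]$. It is nonnegative afterwards and vanishes for $\varrho\ge1$.

For the background, set
$$b(t)=(1-h(t-3))\,t^2/2+4t\,h(t-3),\qquad B(x)=R^2\,b(|x-x_*|/R).$$
Then $b'(t)=t$ on $[0,3]$ and $b'\ge3$ afterwards. Both $b'$ and $b''$ are bounded. On the tubes, $\nabla B=x-x_*$. Put
$$g=B+20R^2\theta\psi,\qquad s=20R^2\theta\sigma,\qquad G=\nabla g+s\nabla\phi,$$
where $\theta\psi$ and $\theta\sigma$ are zero outside the tubes. These functions are smooth: the profiles are constant near $\varrho=0$, and each tube either continues into another or is cut off before $\phi=\pm\pi$.

**Step 3: $|G|\ge1/10$ outside the tubes of solutions.** Use coordinates $(\phi,\ r-2,\ \xi-\Gamma_u(\phi))$ on $T_u$. Let $X$ be the coordinate vector field of $\phi$, and let $Y$ be the unit radial field in the other coordinates:
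$$X=(-r\sin\phi,\ r\cos\phi,\ \Gamma_u'),\qquad Y=\varrho^{-1}\big((r-2)\cos\phi,\ (r-2)\sin\phi,\ \xi-\Gamma_u\big).$$
Then $|X|\le3+4R\le5R$, and
$$\langle G,X\rangle=\langle x-x_*,X\rangle+20R^2(\theta'\psi+\theta\sigma),\qquad\langle G,Y\rangle=\langle x-x_*,Y\rangle+20R^2\theta\psi'.$$

*Case 1: $x$ is in no tube, in the tube of an isolated vertex, or in $T_0$ with $\phi\le-1/5$.* Here $G=\nabla B$, and (3) gives the claim.

*Case 2: $x\in T_0$ and $-1/5\le\phi\le0$.* Here $\Gamma_0=0$. If $\varrho\ge1/4$, then
$$\langle G,Y\rangle\ge\varrho+2(1-\cos\phi)\frac{r-2}{\varrho}\ge\frac14-\frac1{25}.$$
If $\varrho\le1/4$, then $|X|=r$ and
$$\langle G,X\rangle=2r\sin\phi+20R^2\theta'\psi-20R^2\theta.$$
All three terms are nonpositive. For $\phi\le-1/10$, the first is at most $-r/10$. For $\phi\ge-1/10$ we have $\theta=1$, so the last is at most $-r/10$.

*Case 3: $x\in T_u$, where $u$ has degree two, or $u=0$ and $\phi\ge0$.* Here $\theta=1$.

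- If $\varrho\in[0,1/4]\cup[1/2,3/4]$, then $|\langle G,X\rangle|\ge20R^2-15R^2$, so $|G|\ge R$.
- If $\varrho\in[1/4,1/2]$, then $\langle G,Y\rangle\ge20R^2-3R$.
- If $\varrho\ge3/4$, then $G=x-x_*+s\nabla\phi$ with $s\ge0$. For $u\ne0$, the $\xi$-component of $G$ has norm $|\xi|\ge|E_u|-1\ge3$. For $u=0$, we have $\langle x-x_*,\nabla\phi\rangle=2\sin\phi/r\ge0$, so $|G|\ge|x-x_*|\ge1/10$ by (3).

**Step 4: removing the angle.** The angle $\phi$ is not a globally smooth function, so we replace it by a fast oscillation. Since $|\nabla s|=O(R^3)$, we can choose an integer $\nu=O(R^3)$, depending only on $R$, with $\nu\ge10\sup|\nabla s|$. The function
$$\chi=h(4r-1)\big(1-h(|x-x_*|/R-3)\big)$$
equals $1$ near the tubes. Define the globally smooth functions
$$\tilde f=g-\frac{s\sin2\nu\phi}{2\nu},\qquad\tilde p=2s\cos\nu\phi,\qquad\tilde q=\frac{\chi\sin\nu\phi}{\nu}.$$
The identity $2\cos^2\nu\phi=1+\cos2\nu\phi$ gives
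$$\nabla\tilde f+\tilde p\nabla\tilde q=G-\frac{\sin2\nu\phi}{2\nu}\nabla s.$$
This field has norm at least $1/20$ outside the tubes of solutions.

**Step 5: scaling.** Substitute $x=x_*+5Rw$. All our functions are built from fixed one-variable profiles, the curves $\Gamma_u$, and norms and angles away from their singularities. Their gradients and Hessians are therefore bounded by $R^{C_1}$, for an absolute integer $C_1$ independent of $d$. The same bound holds for $|\tilde p|$ and $|\tilde q|$, and for $|\tilde f|$ on $|w|\le1$. Set
$$\tau=\delta R^{-C_1},\qquad f=\tau^2(\tilde f+R^{C_1}),\qquad p=\tau\tilde p,\qquad q=\tau\tilde q.$$
Properties 1 and 2 follow. Outside the tubes of solutions, $|\nabla f+p\nabla q|\ge5R\tau^2/20>\tau^2$. This gives property 3 with $C_0=2C_1$.

For property 4, inspect the second block of $\xi$ if $\phi\ge0$, and the first block otherwise. At most one $E_u$ is within distance $1$ of that block. If there is none, then $\theta\psi$ and $\theta\sigma$ vanish nearby. Otherwise the neighbors of $u$ determine them nearby. ∎

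We use two choices of labels.

**Labels for query bounds.** A maximal $4$-separated subset of the radius-$R$ ball that contains $0$ has at least $(R/4)^m$ points, by comparing volumes.

**Labels for PPAD-hardness.** Take a binary linear code of length $m=O(\log N)$ with polynomial-time encoding and polynomial-time correction of a constant fraction $\gamma$ of errors (Justesen, 1972). Let $E_u$ be $R/\sqrt m$ times the codeword of $u$, where $R=\lceil6/\sqrt\gamma\rceil$. These points are $4$-separated. Rounding a vector within distance $1$ of $E_u$ produces at most $4m/R^2<\gamma m$ errors. Hence both the evaluation of $f,p,q$ and the recovery in property 3 take polynomial time, with $R$ constant.

## Appendix B. Lemma 1

**Lemma 1.** *If $v$ is integrable, there are smooth functions $U\ge0$ and $\mu>0$ on $[0,\infty)^k$ with $\nabla U=\mu v$.*

*Proof.* Given $\ell$, solve
$$\gamma(s)=(1-s)\ell+t(s)\mathbf 1,\qquad t'=\frac{\langle v(\gamma),\ell\rangle}{\bar v(\gamma)},\qquad t(0)=0.$$
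Since $0\le t'\le\max_j\ell_j$, the solution exists on $[0,1]$ and stays in the orthant. It depends smoothly on $\ell$ and satisfies $\omega(\gamma')=0$. Put $U(\ell)=t(1)$.

Differentiate with respect to $\ell$ in a direction $e$. Let $\zeta=\partial_e\gamma$ and $z=\omega(\zeta)$. Then
$$z'=d\omega(\gamma',\zeta)+\partial_e\big(\omega(\gamma')\big)=d\omega(\gamma',\zeta).$$
Both $\gamma'$ and $\zeta-(z/\bar v)\mathbf 1$ lie in $\ker\omega$. Integrability therefore gives $z'=z\,d\omega(\gamma',\mathbf 1)/\bar v$. The endpoint values are $z(0)=\langle v(\ell),e\rangle$ and $z(1)=\bar v(U\mathbf 1)\,\partial_eU$. The claim follows with
$$\mu(\ell)=\frac1{\bar v(U(\ell)\mathbf 1)}\exp\int_0^1\frac{d\omega(\gamma',\mathbf 1)}{\bar v(\gamma)}\,ds.\qquad∎$$

## Appendix C. Lemma 2

**Lemma 2.** *If $v$ is not integrable, there are a point $\ell^0\in(0,\infty)^k$, a smooth map $\Lambda$ from a neighborhood of $0\in\mathbb R^3$ into $(0,\infty)^k$, and a smooth function $\mu>0$ such that*
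$$\Lambda(f,0,0)=\ell^0+f\mathbf 1,\qquad\sum_jv_j(\Lambda)\,d\Lambda_j=\mu\,(df+p\,dq).$$

*Proof.* By continuity, there are an interior point $\ell^0$ and vectors $e_1,e_2\in\ker\omega_{\ell^0}$ with $d\omega_{\ell^0}(e_1,e_2)\ne0$. The vector fields $X_i=e_i-(\omega(e_i)/\bar v)\mathbf 1$ lie in $\ker\omega$ everywhere. Using their local flows, define
$$\Lambda_0(f,a,q)=\exp(aX_1)\exp(qX_2)(\ell^0+f\mathbf 1).$$
Since $\partial_a\Lambda_0=X_1$, the pullback $\Lambda_0^*\omega$ has no $da$ term. Write it as $\mu\,df+\beta\,dq$, where $\mu(0)=\bar v(\ell^0)>0$.

At $a=0$ we have $\partial_q\Lambda_0=X_2$, so $\beta=0$ there. Moreover,
$$\partial_a\beta(0)=d(\Lambda_0^*\omega)(\partial_a,\partial_q)=d\omega_{\ell^0}(e_1,e_2)\ne0.$$
Hence $p=\beta/\mu$ can replace $a$ as a local coordinate, and $p=0$ exactly when $a=0$. Let $\Lambda$ be $\Lambda_0$ written in the coordinates $(f,p,q)$. ∎

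## Appendix D. Proof for Theorem 1

**Part (a).** Take $U$ and $\mu$ from Lemma 1, so that $\nabla(U\circ L)=\mu(L)F$. On $|w|\le3$ the losses lie in $[0,4\Delta]^k$. Hence there are constants $C\ge1\ge\mu_0>0$, depending only on $v$ and $\Delta$, such that on this ball
$$|F|\le C,\qquad F\text{ is }C\text{-Lipschitz},\qquad\mu(L)\ge\mu_0,\qquad U(L)\le C.$$
Set $\eta=\mu_0/(2C)$.

Suppose $|w_t|\le2$. Along the segment from $w_t$ to $w_{t+1}$ we have $\langle F(w),F(w_t)\rangle\ge|F(w_t)|^2/2$. So $U\circ L$ decreases by at least $\eta\mu_0|F(w_t)|^2/2$. If $w_0,\dots,w_{T-1}$ all have norm at most $2$, it follows that
$$\sum_{t<T}|F(w_t)|^2\le\frac{2C}{\eta\mu_0}=\eta^{-2}.\tag{4}$$

A step from inside the unit ball ends within radius $3/2$. A step from outside increases $|w|^2$ by at most $\eta^2|F|^2$, because $\langle F,w\rangle\ge0$ there. Thus (4) gives $|w_T|^2\le9/4+1<4$. By induction, (4) holds for every $T$.

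**Part (b), query bounds.** The field is Lipschitz on the unit ball and has a zero there. Querying a net gives the upper bound.

For the lower bound, take $\Lambda$ from Lemma 2. Fix a rational $\delta\in(0,1]$ such that the domain of $\Lambda$ contains $[-\delta,\delta]^3$. With $f,p,q$ from Proposition 1, define
$$L=\Lambda(f,p,q)\ \text{ for }|w|\le1,\qquad L=\ell^0+f\mathbf 1\ \text{ for }|w|\ge4/5.$$
The two definitions agree on the overlap. These losses are smooth and $\Delta$-admissible, with $\Delta$ depending only on $v$. By Lemma 2,
$$F=\mu\,(\nabla f+p\nabla q).$$
Outside the unit ball the factor $\mu$ is $\bar v(L)\ge\kappa$. So $\mu\ge\mu_1>0$ everywhere, with $\mu_1$ depending only on $v$.

Choose $R=(\mu_1\delta^2/\varepsilon)^{1/C_0}$ and $m=\lfloor(d-2)/2\rfloor\ge d/5$. For small $\varepsilon$ we have $R\ge6$. An $\varepsilon$-stationary point then solves an End-of-Line instance on at least $(R/4)^m$ vertices, and each loss query costs at most one graph query. Section 3.3 gives a lower bound of $\Omega((R/4)^{d/5})$. For $\varepsilon\le\varepsilon_0(v)$, this exceeds $\varepsilon^{-c_0d}$ with $c_0=1/(10C_0)$.

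**Part (b), PPAD-hardness.** Use the code labels, so that $R$ is constant. It remains to make the losses efficiently computable. By Taylor's formula,
$$\Lambda=\ell^0+f\mathbf 1+p\Lambda_1+q\Lambda_2$$
with $\Lambda_1,\Lambda_2$ smooth on $[-\delta,\delta]^3$. Replace $\ell^0$ by a nearby rational vector, and replace $\Lambda_1,\Lambda_2$ by rational polynomials that are close in $C^2$. These choices are made once, depending only on $v$.

On the unit ball, $F$ changes by an arbitrarily small amount, uniformly in $d$ and in the instance. Outside the ball, $F$ is still $\bar v(L)\nabla f$. So a sufficiently small constant accuracy still yields a solution. ∎

## Appendix E. Proof for Theorem 2

**Part (a).** A closed head $v^c$ is the gradient of $U^c(\ell)=\int_0^1\langle v^c(s\ell),\ell\rangle\,ds\ge0$. So $F$ is the gradient of $\frac1n\sum_iU^{c(i)}(L_i)$. The proof of Theorem 1(a) applies with $\mu=1$ and with constants independent of $n$.

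**Part (b).** Fix $\Theta_0$, and take two samples assigned to a head that is not closed at $\Theta_0$. Together they define a rule on $2k$ losses with form $\Omega=(\omega'+\omega'')/2$, where $\omega'$ and $\omega''$ are copies of the form of that head.

Consider the part of $\Omega\wedge d\Omega$ with two differentials from the first sample and one from the second. It equals $\frac14\omega''\wedge d\omega'$, which is not identically zero. So Theorem 1(b) applies. This proves the claim when $\mathcal T$ is a single point.

For general $\mathcal T$, fix the constant $R\ge6$ of the code labels and use the losses just constructed. Outside the tubes of solutions, $|F(w;\Theta_0)|$ is bounded below by a positive constant. Such a bound persists for all $\Theta$ in a neighborhood of $\Theta_0$, independently of $d$ and the instance. On the unit ball this follows from uniform continuity, since the losses stay in a fixed compact set and have bounded gradients. Outside the ball it follows from $\bar v\ge\kappa$.

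Cover $\mathcal T$ by $n_0$ such neighborhoods, and let $L^{(1)},\dots,L^{(n_0)}$ be the corresponding pairs of samples, all built from the same End-of-Line instance. Split $w$ into blocks $w^1,\dots,w^{n_0}$ of nearly equal dimension. Give pair $a$ the losses
$$L^{(a)}(2\sqrt{n_0}\,w^a)+J(|w|)\mathbf 1,\qquad J(t)=C''\,t\,h(2t-1).$$
For a large constant $C''$, all these losses increase radially on $|w|\ge1$. They are therefore admissible with a constant $\Delta$.

If $|w|>1/2$, then some block satisfies $|2\sqrt{n_0}\,w^a|>1$. Every contribution to that block of $F$ is a nonnegative multiple of $w^a$. The contribution of pair $a$ is bounded below in norm by a constant, by Proposition 1. So such a $w$ is not $\varepsilon$-stationary for a small constant $\varepsilon$.

If $|w|\le1/2$, then $J$ vanishes, and block $a$ of $F$ is $2/\sqrt{n_0}$ times the field of pair $a$. Any $\Theta$ lies in one of the neighborhoods, and the corresponding block of an $\varepsilon$-stationary point reveals a solution. We find it by checking all $n_0$ blocks. Since $m=\Omega(d)$, both lower bounds follow. ∎

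## Appendix F. Proof for Theorem 3

**Part (a).** Closed heads are covered by Theorem 2. For monotone heads, convexity of the losses and nonnegativity of the weights give
$$\langle F(w)-F(w'),w-w'\rangle\ge\frac1n\sum_i\big\langle v^{c(i)}(L_i(w))-v^{c(i)}(L_i(w')),\,L_i(w)-L_i(w')\big\rangle\ge0.$$
Let $w_*$ be a zero in the unit ball. Let $C$ bound $|F|$ and its Lipschitz constant on the ball of radius $3$. Run the extragradient method (Korpelevich, 1976) from $0$ with step $\eta=1/(2C)$. Its standard inequality is
$$|w_{t+1}-w_*|^2\le|w_t-w_*|^2-\tfrac34\eta^2|F(w_t)|^2.$$
This keeps all evaluation points in that ball, and summing it proves the claim.

**Part (b).** Affine variational inequalities on a cube are PPAD-hard (Bernasconi et al., 2024, Theorem 4.4). After rescaling, we use the following form of that result. Let $\mathcal B=[-\frac1{4d},\frac1{4d}]^d$. Given a matrix $A$ and a vector $a$ with polynomially bounded entries, and an inverse-polynomial $\eta\le1/2$, it is PPAD-hard to find $x\in\mathcal B$ with
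$$\langle Ax+a,\ x'-x\rangle\ge-\eta\quad\text{for all }x'\in\mathcal B.\tag{5}$$

**Step 1: removing the constraint.** Let $\Pi$ be the projection onto $\mathcal B$, and put
$$Z(w)=Aw+a+P(w-\Pi w),$$
with $P$ polynomially large. Since $|\Pi w|\le1/4$, the radial component of $Z$ is at least $1$ on $1/2\le|w|\le1$.

Suppose $|w|\le1$ and $|Z(w)|\le\eta$. Then $|w-\Pi w|\le(\eta+\|A\|+|a|)/P$, so $|A(w-\Pi w)|\le\eta$. Also $\langle w-\Pi w,x'-\Pi w\rangle\le0$ for $x'\in\mathcal B$, and $\mathcal B$ has diameter at most $1/2$. Hence $\Pi w$ satisfies (5).

**Step 2: pairs of samples.** Let $J$ be the convex function on $[0,\infty)$ with $J(0)=0$ and $J'(t)=\min\{1,(2t-1)_+\}$. For a head $v$, an interior point $\ell$ and a matrix $W\in\mathbb R^{k\times d}$, take two samples with the convex loss vectors
$$\ell+J(|w|)\mathbf 1\pm\delta Ww.$$
Suppose that $W$ has polynomially bounded entries and $|w|\le1/2+\sqrt\delta$. Then $J\le\delta$, and by Taylor's formula the pair contributes
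$$2\delta^2\,W^\top Dv(\ell)W\,w+O(\mathrm{poly}(d)\,\delta^3)$$
to $nF$, plus a nonnegative multiple of $\nabla J(|w|)$.

**Step 3: realizing the matrix.** Some head is not closed, so $\partial_iv_j\ne\partial_jv_i$ at some rational interior point. Let rows $i$ and $j$ of $W$ be $te_r^\top$ and $e_s^\top$, and let the other rows be zero. The skew part of $W^\top Dv\,W$ is then $t$ times a fixed nonzero multiple of $e_re_s^\top-e_se_r^\top$. One such pair for each $r<s$ matches the skew part of $A$. Subtracting the resulting matrices $2W^\top Dv\,W$ from $A$ leaves a symmetric matrix $S$.

Some head is not monotone, so $z^\top Dv\,z<0$ for some $z$ at some rational interior point. The choice $W=zu^\top$ produces a negative multiple of $uu^\top$. For a polynomially large $\lambda\ge0$, the matrix $\lambda I-S$ is diagonally dominant. It is therefore a nonnegative combination of $O(d^2)$ matrices $uu^\top$ with $u\in\{e_r,\ e_r\pm e_s\}$. Altogether, $O(d^2)$ pairs realize $A-\lambda I$.

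Add one sample, with any head $v$, all of whose losses equal $J(|w|)+\delta^2Q(w)/\bar v(0)$. Here $Q$ is chosen so that
$$\nabla Q=\lambda w+a+P(w-\Pi w)\quad\text{on }[-1,1]^d.$$
It is a sum of convex piecewise quadratics in single coordinates. We continue each of them affinely outside $[-1,1]$ and add a constant to make $Q\ge0$.

**Step 4: locating the stationary points.** For $|w|\le1/2+\sqrt\delta$ we now have
$$nF(w)=\delta^2\big(Z(w)+e(w)\big)+\beta(w)w,$$
where $|e|\le\mathrm{poly}(d)\,\delta$, $\beta\ge0$, and $\beta=0$ for $|w|\le1/2$. Choose $\delta$ inverse-polynomially small, so that $|e|\le\eta/4$. Computing the coefficients to inverse-polynomial precision keeps $|e|\le\eta/2$.

For $|w|\ge1/2+\sqrt\delta$, every loss has radial derivative at least $2\sqrt\delta-\mathrm{poly}(d)\,\delta\ge\sqrt\delta$. Hence $|F|\ge\kappa\sqrt\delta$ there. The losses are nonnegative on the unit ball and increase radially outside it. They are thus admissible with a constant $\Delta$.

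Let $\varepsilon=\delta^2\eta/(2n)$. The radial bounds exclude $\varepsilon$-stationary points with $|w|>1/2$. Any other $\varepsilon$-stationary point has $|Z(w)|\le\eta$, and so gives a solution of (5). ∎

## Appendix G. Proof for Theorem 4

Apply Proposition 1 in dimension $d-1$ with $\delta=1/8$. Let $b$ be the function from Appendix A. For $z=(w,y)$, define
$$L^{1},L^{2}=f(w)+b(|y|)\pm\big(q(w)-y\big)+2,\qquad M=b\big(|y-p(w)|\big).$$
These functions have the stated regularity. With $a=2\alpha-1$,
$$L_\alpha=f+aq+b(|y|)-ay+2.$$
By property 2 and Brouwer's theorem, $\nabla f+p\nabla q$ has a zero $w_*$ in the unit ball. Taking $y=a=p(w_*)$ gives an exact equilibrium.

Now consider any $\varepsilon$-equilibrium with $\varepsilon\le1/10$. The training condition gives
$$|\nabla f+a\nabla q|\le\varepsilon,\qquad|y-a|\le\varepsilon.$$
The lookahead updates $w$ and $y$ separately. For $y$, we have $y_H=a+(1-\lambda)^H(y-a)$, and hence
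$$\partial_ay_H=1-(1-\lambda)^H\ge\lambda H/2.$$
For $w$, the Hessian of $f+aq$ has norm at most $1/4$, and $(1+\lambda/4)^H\le2$. Therefore
$$|w_H-w|\le2\varepsilon,\qquad|\partial_aw_H|\le\lambda H/4.$$
The chain rule gives
$$D=\gamma\,\big(y_H-p(w_H)\big),\qquad\gamma=\frac{2}{\lambda H}\Big(\partial_ay_H-\langle\nabla p(w_H),\partial_aw_H\rangle\Big)\ge\frac12.$$
Moreover, $y_H-p(w_H)$ differs from $a-p(w)$ by at most $2\varepsilon$.

Suppose $a-p(w)>4\varepsilon$. Then $D>\varepsilon$ and $\alpha>7/16$. The meta residual equals $\min\{D,\alpha\}>\varepsilon$, a contradiction. The case $a-p(w)<-4\varepsilon$ is symmetric. Hence $|a-p(w)|\le4\varepsilon$, and
$$|\nabla f+p\nabla q|\le\varepsilon+4\varepsilon/8\le2\varepsilon.$$
By Proposition 1, this yields an End-of-Line solution whenever $2\varepsilon\le\delta^2R^{-C_0}$. The two choices of labels give the query bound and PPAD-hardness, as in Appendix D. ∎
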